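# Extremal Upper Hölder Exponents of Constrained Least Squares Problems with a Characterization of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Hu showed that the solution mapping of ball constrained linear least squares is locally upper Hölder continuous with exponent $\frac13$. We ask which constraint sets do as well as the ball, or better. Among compact connected smooth submanifolds of dimension at least two, in any codimension, ellipsoids have exponent $\frac13$ and all others have exponent at most $\frac15$. Among compact convex semialgebraic sets, polytopes have exponent $1$ and all others have exponent at most $\frac13$. General convex bodies fill the latter gap, subject to a sharp restriction. If a body in $\mathbb R^n$ has exponent $\alpha\ge\frac13$, its exposed points have Hausdorff dimension at most $(n-1)\frac{1-\alpha}{2\alpha}$, and for every such $\alpha$ some norm ball attains this bound.

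## 1. Introduction

Many estimation problems lead to a parametric solution set
$$
\mathcal S_K(A,b):=\operatorname*{argmin}_{x\in K}\ \tfrac12\|Ax-b\|^2, \tag{1.1}
$$
where $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ are data and the compact set $K\subset\mathbb R^n$ is chosen by the modeler. Let $\alpha(K)$ be the supremum of the exponents in $(0,1]$ with which $\mathcal S_K$ is locally upper Hölder continuous at all data (cf. Definition 2.1).

For polytopes, the results of Hoffman [7] and Robinson [13] give $\alpha(K)=1$. For the Euclidean ball, Jiang and Li prove an error bound with exponent $\frac14$ for quadratic objectives [8]. Wang and Hu obtain the exponent $\frac13$ for (1.1) on the ball [15], and study selections and generalized derivatives of the associated KKT mapping [16]. Sharp exponents under one quadratic equality constraint are given in [17], and Chen, Pan and Qi treat piecewise linear-quadratic objectives on the sphere [4]. For general convex regularizers, Fadili, Nghia and Tran derive recovery rates from sharp or strong minimality at a given signal [6].

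These works fix a constraint, or a reference solution, and estimate its exponent. We let the constraint vary and ask:

*Is $\frac13$ the best exponent that a curved constraint can have, and does it single out the round shape?*

We have not found this question in the literature. Nordlander's theorem that no norm has a larger modulus of convexity than the Euclidean one [12] suggests a barrier. It does not decide the question, since it concerns uniform constants, whereas (1.1) allows flat faces and constants that depend on the data. Indeed, the barrier turns out to have fractal exceptions.

We prove three results.

1. **Rigidity** (Theorem 3.1). A compact connected smooth submanifold $M$ of dimension at least two has $\alpha(M)=\frac13$ if it is an ellipsoid, and $\alpha(M)\le\frac15$ otherwise. The same holds for closed curves of nonvanishing curvature, where $\frac15$ is attained.
2. **A gap** (Theorem 4.1). A compact convex semialgebraic set that is not a polytope has $\alpha(K)\le\frac13$. Among all compact convex sets, only polytopes have exponent $1$.
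3. **A sharp dimension bound** (Theorems 4.3 and 4.6). Every convex body in $\mathbb R^n$, $n\geq2$, satisfies
$$
\alpha(K)\le\frac{n-1}{n-1+2\dim_H\exp K}, \tag{1.2}
$$
where $\exp K$ is the set of exposed points. Equality occurs at every exponent in $[\frac13,1]$. Polytopes and the ball are the two endpoint cases.

The closest geometric work to the first result concerns sextactic points of plane curves. It goes back to Mukhopadhyaya and is refined by Thorbergsson and Umehara [14]. High order contact of quadrics with hypersurfaces is also classical, see [5]. Here we need a quadric that is an ellipsoid, stays on one side of the whole manifold, and touches it only once, in arbitrary codimension.

Section 2 relates exponents to growth conditions. Section 3 treats manifolds, and Section 4 treats exponents above $\frac13$. Section 5 lists what remains open. Two known facts on quadrics are proved in Appendix A for completeness.

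## 2. Preliminary

### 2.1. Notations

- $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathcal B$ the closed unit ball, and $d(x,X)$ the distance from $x$ to $X$.
- $K$ is a nonempty compact subset of $\mathbb R^n$. A *convex body* is a compact convex set with nonempty interior.
- *Smooth* means $C^\infty$. Submanifolds are embedded and have no boundary.
- A $k$-dimensional *ellipsoid* is the image of the unit sphere of $\mathbb R^{k+1}$ under an injective affine map.
- A *definite quadratic* is a polynomial of degree two with positive definite Hessian. Up to an additive constant it is an objective of the form (1.1).
- $\dim_H$ is Hausdorff dimension, and $t_+:=\max\{t,0\}$. The letters $c,C$ denote positive constants.

### 2.2. Exponents and Growth

**Definition 2.1.** The set $K$ *has exponent* $\alpha\in(0,1]$ if, for every $m\ge1$ and every $p_0=(A_0,b_0)\in\mathbb R^{m\times n}\times\mathbb R^m$, there is $\lambda>0$ such that
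$$
\mathcal S_K(p)\subseteq\mathcal S_K(p_0)+\lambda\|p-p_0\|^\alpha\mathcal B
$$
for all $p$ near $p_0$. We write $\alpha(K)$ for the supremum of these exponents, and $\alpha(K)=0$ if there is none.

Throughout, $s$ and $\alpha$ are related by
$$
s=\frac{1-\alpha}{2\alpha},\qquad\text{that is,}\qquad 1+\frac1\alpha=2(1+s).
$$

The first part of the next lemma is standard (cf. [2, Proposition 4.32]). The second adapts the usual tilting argument, with the tilt produced by an extra row.

**Lemma 2.2.** *Let $f(x)=\frac12\|Ax-b\|^2$, $f^*=\min_Kf$ and $S=\mathcal S_K(A,b)$.*

1. *If $f-f^*\ge c\,d(\cdot,S)^{1+1/\alpha}$ on $K$, then $\mathcal S_K$ is locally upper Hölder continuous with exponent $\alpha$ at $(A,b)$.*
2. *If $K$ has exponent $\alpha$, then $f-f^*\ge c\,d(\cdot,\operatorname{conv}S)^{1+1/\alpha}$ on $K$ for some $c>0$.*

*Proof.* (1) Let $\tilde f$ correspond to data at distance $\delta\le1$ from $(A,b)$. Then $f-\tilde f$ is $C\delta$-Lipschitz on $K$. If $x$ minimizes $\tilde f$ on $K$ and $\bar x\in S$ is nearest to $x$, then
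$$
c\|x-\bar x\|^{1+1/\alpha}\le(f-\tilde f)(x)-(f-\tilde f)(\bar x)\le C\delta\|x-\bar x\|.
$$

(2) Append a zero row to $A$ and an entry $1$ to $b$. This leaves $S$ unchanged. Let $x\in K$ have distance $d>0$ from $\operatorname{conv}S$, let $\bar x$ be its projection onto that set, and put $\ell(y)=\langle x-\bar x,y-\bar x\rangle/d$. Then $\ell\le0$ on $S$ and $\ell(x)=d$.

The objective $f+\frac12(t\ell-1)^2$ has data within $Ct$ of the augmented data. Hence there are $t_0,\lambda>0$, independent of $x$, such that for $0<t\le t_0$ its minimizers $y$ satisfy $\ell(y)\le d(y,S)\le\lambda t^\alpha$. Comparing $x$ with such a minimizer gives
$$
f(x)-f^*\ge td-\tfrac12t^2d^2-\lambda t^{1+\alpha}.
$$
Take $t=\tau d^{1/\alpha}$. Since $d\le\operatorname{diam}K$, a small $\tau>0$ independent of $x$ ensures $t\le t_0$, $td\le1$ and $\lambda\tau^\alpha\le\frac14$. The right side is then at least $\frac\tau4d^{1+1/\alpha}$. ∎

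**Proposition 2.3.** *A compact convex set $K$ has exponent $\alpha$ if and only if, for every affine subspace $L$ meeting $K$, there is $c>0$ with*
$$
d(x,L)\ge c\,d(x,K\cap L)^{1+s}\qquad\forall x\in K. \tag{2.1}
$$

*Proof.* Necessity is Lemma 2.2(2) for $f=\frac12d(\cdot,L)^2$. Conversely, let $\bar x\in\mathcal S_K(A,b)$ and $L=\bar x+\ker A$. First order optimality gives
$$
f(x)-f^*\ge\tfrac12\|A(x-\bar x)\|^2\ge c\,d(x,L)^2\qquad\forall x\in K.
$$
Thus $\mathcal S_K(A,b)=K\cap L$, and Lemma 2.2(1) applies. ∎

### 2.3. Classical Results

We use Hoffman's bound [7]: the distance to the solution set of a finite consistent system of linear inequalities is at most a constant times the largest violation. We also need the following two theorems.

**Theorem 2.4** (Maschke, Pick, Berwald; cf. [11, Theorem II.4.5] and Appendix A). *Let $k\ge2$, and let $g$ be smooth on an open ball of $\mathbb R^k$ with $D^2g\succ0$. Suppose that at every point the cubic form $D^3g[v,v,v]$ is divisible by the quadratic form $D^2g[v,v]$. Then the graph of $g$ is an open piece of a quadric.*

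**Theorem 2.5** ([14, Theorem 1.2]). *Let $M$ be a smooth closed convex plane curve with nonvanishing curvature. Then some ellipse in $\operatorname{conv}M$ meets $M$ in a connected set, and meets it with multiplicity at least six at some point.*

## 3. Upper Hölder Exponents of Least Squares on Manifolds

Section 3.1 states the rigidity theorem, Section 3.2 constructs the unstable instances, and Section 3.3 completes the proof. Section 4 can be read independently.

### 3.1. Rigidity Theorem

**Theorem 3.1** (Characterization of Ellipsoids). *Let $M\subset\mathbb R^n$ be a compact connected smooth submanifold of dimension $k\ge1$. If $k=1$, assume that its curvature does not vanish.*

1. *If $M$ is an ellipsoid, then $M$ has exponent $\frac13$, and $\alpha(M)=\frac13$.*
2. *Otherwise $\alpha(M)\le\frac15$. More precisely, there are a definite quadratic $Q$ with $\min_MQ=0$ and a smooth curve $\gamma$ in $M$ such that, with $S=\operatorname{argmin}_MQ$,*
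$$
Q(\gamma(t))=O(t^6),\qquad d(\gamma(t),\operatorname{conv}S)\ge ct\qquad(t\downarrow0). \tag{3.1}
$$

**Remark 3.2.**

1. Part 1 is essentially known (cf. [8, 17]). The new statement is part 2. By Lemma 2.2(2), (3.1) forces $1+1/\alpha\ge6$, so it suffices to prove (3.1).
2. Relation (3.1) also rules out every error bound $d(\cdot,S)\le CQ^\beta$ on $M$ with $\beta>\frac16$. So the error bound exponent $\frac14$ for quadratic objectives characterizes ellipsoids as well.
3. The theorem covers every nonellipsoidal smooth perturbation of a sphere, however small. For $k\ge2$ the unstable instance has a matrix of full column rank and a unique solution.

### 3.2. Technical Lemmas

Here $M$ is a compact smooth submanifold of dimension $k$. A *sextic contact* of a compact set $X$ at $x_0$ consists of a definite quadratic $Q$ and a regular smooth curve $\gamma$ in $X$ with $\gamma(0)=x_0$, such that
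$$
Q>0\ \text{ on }X\setminus\{x_0\},\qquad Q(\gamma(t))=at^6+O(t^7),\quad a>0.
$$
A sextic contact of $M$ gives (3.1).

A *slice* at $x_0\in M$ is an affine subspace $\Pi$ of codimension $k-1$ that meets $M$ transversally at $x_0$. Near $x_0$, the set $M\cap\Pi$ is a regular curve $\gamma$ with $\gamma(0)=x_0$, called the *slice curve*.

**Lemma 3.3** (Extension from a Slice). *Let $\Pi$ be a slice at $x_0$, and suppose that $\gamma'(0)$ and $\gamma''(0)$ are linearly independent. If $M\cap\Pi$, as a subset of $\Pi$, has a sextic contact at $x_0$, then so does $M$.*

*Proof.* Choose affine coordinates $(w,y)$ with $y\in\mathbb R^{k-1}$ and $\Pi=\{y=0\}$. By transversality, $M$ is parametrized near $x_0$ as $(w(t,y),y)$, with $w(t,0)=\gamma(t)$. Let $Q(w)$ be the given quadratic. For a smooth map $h$,
$$
Q(w(t,y))=Q(\gamma(t))+\langle h(t),y\rangle+O(\|y\|^2).
$$
Since $\gamma'(0)$ and $\gamma''(0)$ are independent, there is an affine map $\ell:\Pi\to\mathbb R^{k-1}$ with $\ell(\gamma(t))=h(t)+O(t^3)$. Put
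$$
Q_\Lambda(w,y):=Q(w)-\langle\ell(w),y\rangle+\Lambda\|y\|^2.
$$
This is a definite quadratic for large $\Lambda$. On an open neighborhood $V$ of $x_0$ in $M$,
$$
Q_\Lambda\ge\tfrac a2t^6-C|t|^3\|y\|+(\Lambda-C)\|y\|^2,
$$
where $V$ and $C$ do not depend on $\Lambda$. So $Q_\Lambda>0$ on $V\setminus\{x_0\}$ for large $\Lambda$.

On the compact set $M\setminus V$, the function $Q-\langle\ell,y\rangle$ is positive where $y=0$, hence also where $\|y\|\le\delta$ for some $\delta>0$. Thus $Q_\Lambda>0$ on $M\setminus V$ for large $\Lambda$. Finally, $Q_\Lambda=Q$ along $\gamma$. ∎

**Lemma 3.4** (Twisted Slices). *If some slice curve has $\gamma'(0),\gamma''(0),\gamma'''(0)$ linearly independent, then $M$ has a sextic contact.*

*Proof.* Choose affine coordinates $w$ on $\Pi$ with $\gamma(t)=\gamma_0(t)+O(t^4)$, where $\gamma_0(t)=(t,t^2,t^3,0,\dots,0)$. Let
$$
D_\varepsilon=\operatorname{diag}(\varepsilon^{-1},\varepsilon^{-2},\varepsilon^{-3},\dots,\varepsilon^{-3}),\qquad\gamma_\varepsilon(t)=D_\varepsilon\gamma(\varepsilon t).
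$$
As $\varepsilon\downarrow0$, $\gamma_\varepsilon\to\gamma_0$ with all derivatives on bounded intervals. The quadratic
$$
Q_0(w)=w_1^2-w_1w_3+w_3^2+w_2^2-w_2+\sum_{i>3}w_i^2
$$
is definite, and $Q_0(\gamma_0(t))=t^6$.

The polynomials $1,w_1,w_2,w_3,w_1w_3,w_2w_3$ restrict to $1,t,\dots,t^5$ on $\gamma_0$. For small $\varepsilon$, their $5$-jets along $\gamma_\varepsilon$ at $0$ therefore form a basis. Adding a small combination of them to $Q_0$, we obtain definite quadratics $Q_\varepsilon\to Q_0$ with $Q_\varepsilon(\gamma_\varepsilon(t))=O(t^6)$.

For small $\varepsilon$, the sets $\{Q_\varepsilon\le0\}$ lie in a fixed ball $T\mathcal B$. Since $D_\varepsilon^{-1}(T\mathcal B)\subseteq\varepsilon T\mathcal B$, we also have
$$
D_\varepsilon(M\cap\Pi)\cap T\mathcal B\subseteq\gamma_\varepsilon([-2T,2T]).
$$
On $[-2T,2T]$, the sixth derivative of $Q_\varepsilon\circ\gamma_\varepsilon$ tends uniformly to $720$. Taylor's formula gives $Q_\varepsilon(\gamma_\varepsilon(t))\ge t^6/2$ there. Hence $Q_\varepsilon\circ D_\varepsilon$ defines a sextic contact of $M\cap\Pi$, and Lemma 3.3 applies. ∎

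Call $x_0\in M$ *elliptic* if some normal component of the second fundamental form at $x_0$ is positive definite.

**Lemma 3.5** (Reduction of Codimension). *Suppose that $M$ has no sextic contact. Near each elliptic point there are affine coordinates $(x,z,z')\in\mathbb R^k\times\mathbb R\times\mathbb R^{n-k-1}$ in which*
$$
M=\{z=g(x),\ z'=0\},\qquad D^2g\succ0. \tag{3.2}
$$

*Proof.* Write $M$ locally as a graph $y=G(x)$ over a ball of $\mathbb R^k$, where the first component $g$ of $G$ has $D^2g\succ0$. Fix a point of the ball. After a translation and a shear, which do not change $D^2G$ or $D^3G$, this point is $0$ and $G(0)=0$, $DG(0)=0$.

For $e,v\in\mathbb R^k$ with $e\ne0$, the subspace $\{(x,y):x-y_1v\in\mathbb Re\}$ is a slice. Its slice curve is $(x(t),G(x(t)))$, where $x(t)=te+g(x(t))v$. The first derivative of this curve at $0$ is $(e,0)$. The $y$-components of the second and third derivatives are
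$$
D^2G[e,e]\ne0\qquad\text{and}\qquad D^3G[e,e,e]+3D^2g[e,e]\,D^2G[e,v].
$$
By Lemma 3.4 these are proportional for every $v$. Hence $D^3G[e,e,e]$ and all $D^2G[e,v]$ are multiples of $\xi(e):=D^2G[e,e]/D^2g[e,e]$.

The first component of $\xi(e)$ is $1$, so $D^2G[e,v]=D^2g[e,v]\,\xi(e)$. By symmetry, $\xi(e)=\xi(v)$ whenever $D^2g[e,v]\ne0$. It follows that $\xi$ does not depend on $e$.

Letting the base point vary, we get a smooth map $\xi(x)$ with $D^2G=(D^2g)\,\xi$ and $D^3G=(D^3g)\,\xi$. Differentiating the first identity and using the second gives $D^2g[e,e]\,D\xi[e]=0$ for all $e$. So $\xi$ is constant and $G-g\xi$ is affine, which yields (3.2). ∎

**Lemma 3.6** (Nearly Tangent Slices). *Let $k\ge2$, and suppose that $M$ is locally of the form (3.2). If at some point $D^3g[v,v,v]$ is not divisible by $D^2g[v,v]$, then $M$ has a sextic contact.*

*Proof.* After an affine change of coordinates, $g(x)=\|x\|^2+\Phi(x)+O(\|x\|^4)$, where the cubic form $\Phi$ is not divisible by $\sum x_i^2$. The latter polynomial is square-free. By the Nullstellensatz, $\Phi(\zeta)\ne0$ for some $\zeta\in\mathbb C^k$ with $\sum\zeta_i^2=0$.

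Multiplying $\zeta$ by a complex scalar, we may assume that $\zeta=e_1+ie_2$ with $e_1,e_2$ orthonormal, and that $\Phi(\zeta)=4a>0$. Take $e_1,e_2$ as the first two vectors of an orthonormal basis. Then
$$
\Phi(\cos\theta\,e_1+\sin\theta\,e_2)=a\cos3\theta+a_1\cos\theta+a_2\sin\theta. \tag{3.3}
$$

**Step 1. The slices.** Let $\Pi_\varepsilon=\{x_3=\dots=x_k=0,\ z=\varepsilon^2\}$, with coordinates $w=(x_1,x_2,z')/\varepsilon$. Write $(w_1,w_2)=r(\cos\theta,\sin\theta)$. For small $\varepsilon>0$, the part of $M\cap\Pi_\varepsilon$ in $\{\|w\|\le2\}$ is given by $z'=0$ and
$$
r^2+\varepsilon r^3\Phi(\cos\theta\,e_1+\sin\theta\,e_2)+O(\varepsilon^2)=1.
$$
The left side is smooth in $(\varepsilon,r,\theta)$, including at $\varepsilon=0$. By the implicit function theorem, this part is a transversal intersection and is a closed curve
$$
\gamma_\varepsilon(\theta)=r_\varepsilon(\theta)(\cos\theta,\sin\theta,0),\qquad r_0=1,
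$$
depending smoothly on $\varepsilon$. Its curvature does not vanish for small $\varepsilon$. The function $u_\varepsilon=(r_\varepsilon^2-1)/\varepsilon$ extends smoothly to $\varepsilon=0$, and $-u_0$ is the function (3.3).

**Step 2. Contact of order six.** Let $\mathcal V=\operatorname{span}\{1,w_1,w_2,w_1^2-w_2^2,w_1w_2\}$. On $\gamma_0$ this space restricts to the trigonometric polynomials of degree at most two. These form the kernel of
$$
\mathcal D=\partial_\theta(\partial_\theta^2+1)(\partial_\theta^2+4),
$$
so they realize every $4$-jet exactly once. Thus, for $(\varepsilon,\varphi)$ near $(0,0)$, there is a unique $P_{\varepsilon,\varphi}\in\mathcal V$ for which
$$
F_{\varepsilon,\varphi}:=u_\varepsilon+P_{\varepsilon,\varphi}\circ\gamma_\varepsilon
$$
has zero $4$-jet at $\theta=\varphi$. It depends smoothly on $(\varepsilon,\varphi)$. Moreover,
$$
F_{0,\varphi}^{(5)}(\varphi)=(\mathcal Du_0)(\varphi)=120a\sin3\varphi.
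$$
By the implicit function theorem there are $\varphi_\varepsilon\to0$ such that $F_\varepsilon:=F_{\varepsilon,\varphi_\varepsilon}$ has zero $5$-jet at $\varphi_\varepsilon$.

**Step 3. Positivity.** The function $4a(1-\cos\theta)^3$ has zero $4$-jet at $0$, and differs from $u_0$ by a trigonometric polynomial of degree at most two. It therefore equals $F_{0,0}$, and $F_\varepsilon$ converges to it with all derivatives.

For small $\varepsilon$, it follows that $F_\varepsilon^{(6)}>0$ on a fixed interval around $0$, and $F_\varepsilon>0$ on the rest of the circle. By Taylor's formula, $F_\varepsilon$ is positive except for a zero of order exactly six at $\varphi_\varepsilon$.

The quadratic $Q=\|w\|^2-1+\varepsilon P_{\varepsilon,\varphi_\varepsilon}$ is definite, is positive for $\|w\|\ge2$, and satisfies $Q\circ\gamma_\varepsilon=\varepsilon F_\varepsilon$. It defines a sextic contact of $M\cap\Pi_\varepsilon$, and Lemma 3.3 applies. ∎

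### 3.3. Proof of Theorem 3.1

**Part I. Ellipsoids.** By Proposition A.1 and Lemma 2.2(1), an ellipsoid has exponent $\frac13$. Take a hyperplane that supports it at a single point. The squared distance to this hyperplane vanishes to order four at that point, so Lemma 2.2(2) excludes larger exponents.

**Part II. The case $k\ge2$.** Suppose that $M$ has no sextic contact. We show that $M$ is an ellipsoid.

By Lemmas 3.5 and 3.6 and Theorem 2.4, every elliptic point has a neighborhood in $M$ that is an open piece of a quadric in a $(k+1)$-dimensional affine subspace. A quadric with a point of definite second fundamental form is an ellipsoid, an elliptic paraboloid or a hyperboloid of two sheets. Each of these is a closed smooth submanifold, consists of elliptic points, and is determined by any open piece.

A point of $M$ farthest from the origin is elliptic. Let $\Sigma$ be its quadric, and let $W\neq\emptyset$ be the interior of $M\cap\Sigma$ relative to $M$. If $x\in\operatorname{cl}W$, then by continuity $M$ and $\Sigma$ have the same tangent space and second fundamental form at $x$. So $x$ is an elliptic point of $M$. Its quadric shares an open piece with $\Sigma$ and hence equals $\Sigma$. Therefore $x\in W$.

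Since $M$ is connected, $W=M$. Thus $M$ is a compact component of $\Sigma$, which forces $M=\Sigma$ to be an ellipsoid.

**Part III. The case $k=1$.** Suppose that $M$ is not an ellipse, and let $\gamma$ be a regular parametrization. If $\gamma',\gamma'',\gamma'''$ are independent somewhere, apply Lemma 3.4 with $\Pi=\mathbb R^n$. Otherwise the plane spanned by $\gamma'$ and $\gamma''$ is constant. Then $M$ is a simple closed plane curve with nonvanishing curvature, and so it is convex.

Let $E=\{Q=0\}$ be the ellipse of Theorem 2.5, with $Q$ definite. Extend $Q$ to $\mathbb R^n$ by adding the squared distance to the plane. Then $Q\ge0$ on $M$, and $S=M\cap E$ is a point or a proper closed arc. If $S$ is a point, (3.1) is immediate.

If $S$ is an arc, let $\gamma(0)$ be an endpoint, with $\gamma(t)\in S$ for small $t<0$. Then $Q\circ\gamma$ vanishes to infinite order at $0$. The line through the two endpoints of $S$ has $S$ on one side. It is transversal to $E$, and hence to $\gamma$, at $\gamma(0)$. So $d(\gamma(t),\operatorname{conv}S)\ge ct$ for small $t>0$, which proves (3.1). ∎

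**Example 3.7.** The value $\frac15$ is attained. Let
$$
M=\{(u,y):y^2=u(1-u)(2-u),\ 0\le u\le1\},
$$
the oval of a nonsingular cubic. A line meets this closed curve with even total multiplicity, which is at most three by Bézout's theorem. So the curvature does not vanish.

Again by Bézout's theorem, for a nonconstant quadratic $f$ the function $f-\min_Mf$ has finitely many zeros on $M$, each of order at most six. Lemma 2.2(1) shows that $M$ has exponent $\frac15$. On the other hand, $Q=y^2+3u^2-2u$ equals $u^3$ on $M$, and $u=y^2/2+O(y^4)$ near the origin. This is a sextic contact, so $\alpha(M)=\frac15$.

## 4. Upper Hölder Exponents beyond One Third

### 4.1. The Barrier

A *vertex* of $K$ is a point that is the unique maximizer of $\langle u,\cdot\rangle$ on $K$ for all $u$ in some nonempty open set.

**Theorem 4.1** (Gap Theorem).

1. *If $K$ is compact and $\alpha(K)>\frac13$, then $\langle u,\cdot\rangle$ is maximized at a vertex for all $u$ in a dense open set. In particular, $\operatorname{conv}K$ is the closed convex hull of the vertices.*
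2. *If $K$ is compact and semialgebraic and $\operatorname{conv}K$ is not a polytope, then $\alpha(K)\le\frac13$.*
3. *A compact convex set has exponent $1$ if and only if it is a polytope.*

*Proof.* (1) Fix an exponent $\alpha\in(\frac13,1)$ of $K$, so that $0<s<1$. For $j\ge1$, let $U_j$ be the set of $u$ for which some $x(u)\in K$ satisfies
$$
\langle u,x(u)-y\rangle\ge j^{-1}\|y-x(u)\|^{1+s}\qquad\forall y\in K. \tag{4.1}
$$
By compactness, $U_j$ is closed. If $u\ne0$ has a unique maximizer $x$, then Lemma 2.2(2) for $f(y)=\frac12\langle u,y-x\rangle^2$ shows that $u\in\bigcup_jU_j$. Such $u$ are the nonzero differentiability points of the support function, and they form a dense $G_\delta$ set. By Baire's theorem, $\bigcup_j\operatorname{Int}U_j$ is dense.

Adding two instances of (4.1) gives
$$
\|x(u)-x(u')\|\le(j\|u-u'\|/2)^{1/s}\qquad\forall u,u'\in U_j.
$$
Since $1/s>1$, the map $x(\cdot)$ has derivative zero on $\operatorname{Int}U_j$ and is locally constant there. Its values are therefore vertices.

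(2) Distinct vertices correspond to disjoint open sets, so there are countably many. If $K$ is semialgebraic, its vertex set is semialgebraic by the Tarski–Seidenberg theorem, and hence finite. Now apply (1).

(3) A polytope satisfies (2.1) with $s=0$ by Hoffman's bound. The converse is in the spirit of Klee's characterizations of polyhedra [9]. Suppose that $K$ has exponent $1$ and infinitely many extreme points. After a translation, there are nonzero extreme points $x_i\to0$.

Repeatedly pass to a subsequence and take the limit direction of the component of $x_i$ orthogonal to the directions already found, stopping when this component vanishes. This gives orthonormal $v_1,\dots,v_r$ with
$$
x_i=\sum_{j=1}^rt_{ij}v_j,\qquad t_{ij}>0,\qquad t_{i,j+1}=o(t_{ij})\quad(i\to\infty).
$$
For $L_j=\operatorname{span}\{v_1,\dots,v_j\}$, (2.1) gives $d(x_i,K\cap L_j)=o(t_{ij})$. So there is $p_j\in K\cap L_j$ with $\langle p_j,v_j\rangle>0$. Back substitution gives $x_i=\sum_j\lambda_{ij}p_j$ with $\lambda_{ij}=(1+o(1))\,t_{ij}/\langle p_j,v_j\rangle$. For large $i$, the point $x_i$ thus lies in the relative interior of the simplex $\operatorname{conv}\{0,p_1,\dots,p_r\}\subseteq K$. This contradicts extremality. ∎

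**Remark 4.2.** Compact $C^1$ submanifolds of positive dimension have no vertices. Neither do convex bodies with $C^1$ boundary when $n\ge2$. All of them satisfy $\alpha(K)\le\frac13$.

### 4.2. A Dimension Bound

Let $K\subset\mathbb R^n$ be a convex body and $1\le m\le n-1$. The signals that $K$ can identify from $m$ exact measurements form the set
$$
\mathcal E_m(K):=\{x\in K:\ \mathcal S_K(A,Ax)=\{x\}\text{ for some }A\in\mathbb R^{m\times n}\}.
$$
In particular, $\mathcal E_1(K)=\exp K$.

**Theorem 4.3** (Stability versus Identifiability). *If a convex body $K$ has exponent $\alpha\in[\frac13,1]$, then*
$$
\dim_H\mathcal E_m(K)\le m-1+(n-m)\frac{1-\alpha}{2\alpha},\qquad1\le m\le n-1. \tag{4.2}
$$
*In particular, (1.2) holds.*

*Proof.* For $c\in(0,1]$, let $E_c$ be the set of $x\in K$ for which there is a subspace $N$ of dimension $n-m$ with
$$
\|\pi(y-x)\|\ge c\|y-x\|^{1+s}\qquad\forall y\in K, \tag{4.3}
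$$
where $\pi$ is the orthogonal projection onto $N^\perp$. Applying Proposition 2.3 to $x+N$ with $N\subseteq\ker A$ gives $\mathcal E_m(K)\subseteq\bigcup_jE_{1/j}$. It suffices to bound the dimension of each $E_c$. Fix $\rho\in(0,1]$.

**Part I. Many normals near each point.** Let $x\in E_c$, and let $\eta\in N$ with $\|\eta\|\le\frac c4\rho^s$. We claim that some $y\in K$ with $\|y-x\|<\rho$ has a unit outer normal whose $N$-component is $\eta$.

The fiber $K\cap(x+N)$ is a single point, so it misses $\operatorname{Int}K$. Hence $\pi x$ is a boundary point of $\pi K$ in $N^\perp$. Choose $h\in N^\perp\setminus\pi K$ with $\|h-\pi x\|<\frac c4\rho^{1+s}$. Put $\xi=\eta/\sqrt{1-\|\eta\|^2}$, so that $\|\xi\|\le\frac c2\rho^s$.

Let $y$ minimize $\|\pi y-h\|-\langle\xi,y\rangle$ on $K$. Comparing $y$ with $x$ and using (4.3), we get
$$
c\|y-x\|^{1+s}\le2\|h-\pi x\|+\|\xi\|\,\|y-x\|<\tfrac c2\rho^{1+s}+\tfrac c2\rho^s\|y-x\|.
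$$
Hence $\|y-x\|<\rho$. By optimality, $\xi+(h-\pi y)/\|h-\pi y\|$ is an outer normal at $y$. Its normalization $u$ has $N$-component $\eta$, as claimed.

**Part II. Counting.** Let $X\subseteq E_c$ be $3\rho$-separated. For each $x\in X$, take a maximal $3\rho$-separated set of admissible $\eta$. By volume comparison it has at least $(c\rho^{s-1}/12)^{n-m}$ elements. To each pair $(x,\eta)$ attach the point $z=y+u$ from Part I. Then $d(z,K)=1$, and $y$ is the projection of $z$ onto $K$.

These points $z$ are $\rho$-separated. For a common $x$, this follows by comparing $N$-components. For different $x$, it follows because projection onto $K$ is nonexpansive.

The open balls of radius $\rho/2$ around them are disjoint and lie in the shell $\{|d(\cdot,K)-1|\le\rho/2\}$. By Steiner's formula this shell has volume $O(\rho)$. So there are at most $C\rho^{1-n}$ such points, and
$$
\#X\le C'\rho^{-(m-1)-(n-m)s}.
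$$
This bounds the upper box dimension of $E_c$, and hence its Hausdorff dimension. ∎

**Remark 4.4.** By (1.2), every strictly convex body has $\alpha(K)\le\frac13$. For $s=0$, the count above reduces to the dimension estimate of Anderson and Klee for singular points [1]. For $m=n-1$, the value $n-2+s$ matches the bound of Buczolich and Seuret [3] for the points where a convex function of $n-1$ variables has pointwise Hölder exponent $1+s$. For $m<n-1$ and $s<1$, the bound (4.2) is strictly smaller.

### 4.3. Extremal Orlicz Balls

**Lemma 4.5.** *Let $g:\mathbb R\to\mathbb R_+$ be even and convex, and vanish only at $0$. Suppose that for every supporting affine function $\ell$ of $g$ we have*
$$
g-\ell\ge c\,d(\cdot,\{g=\ell\})^{1+s} \tag{4.4}
$$
*on each bounded set, where $c>0$ may depend on $\ell$ and on the set. Then for every $R>0$, the body $K=\{x:\sum_ig(x_i)\le R\}$ has exponent $\alpha$.*

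*Proof.* Put $h(x)=\sum_ig(x_i)-R$, and let $L$ be an affine subspace meeting $K$. For $x\in K$, let $y$ be its projection onto $L$. Then $y$ stays in a bounded set, and $h(y)\le C\,d(x,L)$. By Proposition 2.3, it suffices to show that
$$
d(y,K\cap L)\le C\,h(y)_+^{1/(1+s)}.
$$

If $h(\bar x)<0$ for some $\bar x\in L$, then $y+\theta(\bar x-y)\in K\cap L$ for $\theta=h(y)_+/(h(y)_+-h(\bar x))$. This gives the bound.

Otherwise, any $\bar x\in K\cap L$ minimizes $h$ on $L$, with value $0$. So some $p\in\partial h(\bar x)$ is orthogonal to $L-\bar x$. Put $\ell_i(t)=g(\bar x_i)+p_i(t-\bar x_i)$ and $I_i=\{g=\ell_i\}$. On $L$ we have $h(y)=\sum_i(g-\ell_i)(y_i)$. Thus $K\cap L=L\cap\prod_iI_i$ is a polyhedron. Hoffman's bound and (4.4) give
$$
d(y,K\cap L)\le C\max_id(y_i,I_i)\le C'h(y)^{1/(1+s)}.\qquad∎
$$

**Theorem 4.6** (Sharpness). *Let $n\ge2$ and $\alpha\in(\frac13,1)$. There is a norm on $\mathbb R^n$, invariant under permutations and sign changes of coordinates, whose unit ball $K$ has exponent $\alpha$ and attains equality in (4.2) for all $1\le m\le n-1$. In particular, $\alpha(K)=\alpha$.*

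*Proof.* Here $0<s<1$.

**Part I. A Cantor set.** Put $l_j=(2^j(j+1)^2)^{-1/s}$. Then $l_0=1$ and $8^{-1/s}l_j\le l_{j+1}<l_j/2$. Start from $[1,2]$, and keep from each interval of generation $j$ its two closed end subintervals of length $l_{j+1}$. Let $Z$ be the resulting Cantor set.

Give mass $2^{-j}$ to each interval of generation $j$. An interval of length $r\in[l_{j+1},l_j)$ meets at most two of them. Its mass is therefore at most $2^{1-j}\le C_\sigma r^\sigma$ for every $\sigma\in(0,s)$. The mass distribution principle, applied to a product measure, gives
$$
\dim_H\big(Z^{n-m}\times[1,2]^{m-1}\big)\ge(n-m)s+m-1. \tag{4.5}
$$

**Part II. The body and its exponent.** Define
$$
\mu=\sum_{j\ge0}\ \sum_{[a,b]\text{ of generation }j}l_j^{\,s}\,(\delta_{a-l_j}+\delta_{b+l_j}).
$$
This measure has total mass $2\sum_j(j+1)^{-2}<\infty$. It is supported in $[0,3]$ and has an atom at $0$. Its atoms accumulate only at points of $Z$.

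Given $t\in Z$ and $0<r\le1$, take the least $j$ with $2l_j<r$. The interval of generation $j$ containing $t$ contributes an atom on each side of $t$, so
$$
\min\{\mu((t-r,t)),\ \mu((t,t+r))\}\ge l_j^{\,s}\ge r^s/16. \tag{4.6}
$$
Put
$$
g(t)=\int(|t|-\tau)_+\,d\mu(\tau),\qquad K=\Big\{x:\sum_ig(x_i)\le n\,g(2)\Big\}.
$$
Then $g$ is even and convex, $g(0)=0$ and $g(t)\ge|t|$. Its distributional second derivative is the sum of $\mu$ and its reflection. So $K$ is the unit ball of a norm with the required symmetries.

To check (4.4), let $t$ be a finite right endpoint of the interval $\{g=\ell\}$. If $t\in Z\cup(-Z)$, integrating (4.6) gives $(g-\ell)(t+r)\ge r^{1+s}/32$ for $0<r\le1$. Otherwise $g$ is affine immediately to the right of $t$, and $g-\ell$ has positive slope there. Left endpoints are treated in the same way, and convexity extends the estimates to bounded sets. By Lemma 4.5, $K$ has exponent $\alpha$.

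**Part III. Identifiable points.** Take $(x_1,\dots,x_{n-1})\in Z^{n-m}\times[1,2]^{m-1}$, and choose $x_n>0$ with $\sum_ig(x_i)=n\,g(2)$. Choose $p_i\in\partial g(x_i)$, and note that $p_n>0$. Let $A$ have the $m$ rows $p^{\mathsf T}$ and $e_i^{\mathsf T}$ for $n-m<i<n$, where the $e_i$ are the coordinate vectors.

If $y\in K$ and $Ay=Ax$, then
$$
\sum_i\big[g(y_i)-g(x_i)-p_i(y_i-x_i)\big]\le0.
$$
Each term is nonnegative, so each vanishes. By (4.6), $y_i=x_i$ for $i\le n-m$. The equations $Ay=Ax$ then give $y=x$. Thus $x\in\mathcal E_m(K)$.

A coordinate projection of $\mathcal E_m(K)$ therefore contains the set in (4.5), and equality holds in (4.2). By Theorem 4.3, $K$ has no larger exponent. ∎

**Remark 4.7.** Equality in (4.2) also holds at the endpoints, for the Euclidean ball at $\alpha=\frac13$ and for the cube at $\alpha=1$. For $p\ge2$, Lemma 4.5 with $g(t)=|t|^p$ gives the $\ell_p$ ball the exponent $\frac1{2p-1}$. Testing (2.1) on the hyperplane $x_1=1$ shows that this is optimal when $n\geq2$. Hence every number in $(0,1]$ equals $\alpha(K)$ for some norm ball $K$, whereas no semialgebraic norm ball has $\alpha(K)\in(\frac13,1)$.

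## 5. Conclusion

The exponent $\frac13$ is extremal in two ways. It is the largest exponent of a convex body that is smooth, strictly convex, or semialgebraic and nonpolyhedral. Among compact connected smooth manifolds of dimension at least two, only ellipsoids reach it, and all others drop to $\frac15$ or below. A convex body can exceed $\frac13$ only by identifying fewer signals, and (4.2) gives the exact trade-off.

We leave three questions open.

1. The value $\frac15$ is attained by a curve. We do not know whether it is attained in dimension $k\ge2$.
2. Closed curves with points of zero curvature satisfy $\alpha(M)\le\frac13$, but Theorem 3.1 does not cover them.
3. We do not know whether (1.2) remains true with extreme points in place of exposed points.

## Appendix A. Basics on Quadrics

The following estimate is the spherical counterpart of the error bound in [8]. The multiplier argument is classical [10].

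**Proposition A.1.** *Let $f$ be a polynomial of degree at most two on an ellipsoid $M$, with minimum $f^*$ and set of minimizers $S$. Then $f-f^*\ge c\,d(\cdot,S)^4$ on $M$.*

*Proof.* By an affine change of variables, we may assume that $M$ is the unit sphere of $\mathbb R^{k+1}$. Let $\bar x\in S$ have Lagrange multiplier $\lambda$. Then
$$
f(x)-f^*-\lambda(\|x\|^2-1)=(x-\bar x)^{\mathsf T}H(x-\bar x)
$$
for a symmetric matrix $H$. Every nontangent line through $\bar x$ meets $M$ again, so $H\succeq0$. With $L=\bar x+\ker H$, it follows that $S=M\cap L$ and $f-f^*\ge c\,d(\cdot,L)^2$ on $M$.

Write $x=x'+x''$ with $x'\perp\ker H$ and $x''\in\ker H$. For $x\in M$,
$$
d(x,S)^2=\|x'-\bar x'\|^2+(\|x''\|-\|\bar x''\|)^2\le\|x'-\bar x'\|^2+\big|\|x'\|^2-\|\bar x'\|^2\big|\le4\,d(x,L).\qquad∎
$$

*Proof of Theorem 2.4.* Subscripts on $g$, $u$ and $\sigma$ denote partial derivatives. By hypothesis,
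$$
g_{ijl}=\omega_ig_{jl}+\omega_jg_{il}+\omega_lg_{ij}
$$
for some covector field $\omega$. Contracting with $(D^2g)^{-1}$ gives $(k+2)\omega=d\log\det D^2g$. Hence $u=(\det D^2g)^{-1/(k+2)}$ satisfies
$$
ug_{ijl}+u_ig_{jl}+u_jg_{il}+u_lg_{ij}=0. \tag{A.1}
$$
Differentiating in $x_r$ and antisymmetrizing in $l,r$ gives
$$
u_{ir}g_{jl}+u_{jr}g_{il}=u_{il}g_{jr}+u_{jl}g_{ir}.
$$
Contracting in $j,l$ yields $D^2u=\sigma D^2g$ for a smooth function $\sigma$. Differentiating once more gives $\sigma_lg_{ir}=\sigma_rg_{il}$. Since $k\ge2$, $\sigma$ is constant.

Thus $u=\sigma g+\ell$ with $\ell$ affine. Now (A.1) says that all third derivatives of $\frac\sigma2g^2+\ell g$ vanish, so this function is a polynomial $P$ of degree at most two. The graph of $g$ lies in the quadric $\frac\sigma2z^2+\ell(x)z=P(x)$. It is an open piece of this quadric, because the $z$-derivative of the left side equals $u>0$ on the graph. ∎
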